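\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,fullpage,mathptmx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}

\title{Uniform and faster convergence of computational methods\\
for the online bin stretching problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower and upper bounds for online bin stretching can be computed by solving two finite games. Lhomme, Catusse and Brauner proved that, with $m$ bins and granularity $g$, both games are within $O(m/\sqrt g)$ of the optimal stretching factor. We improve this result in two ways. First, the values of the two games differ by less than $\sqrt{6/g}$, whatever the number of bins. Second, we give a new game that converges quadratically faster as a function of its size, up to logarithmic factors: for fixed $m$, the time needed to guarantee an error $\eps$ drops from $\exp(O(1/\eps))$ to $\exp(\widetilde O(1/\sqrt\eps))$. The new exponent is optimal, up to logarithmic factors, among games whose positions determine offline feasibility within $\eps$.
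\end{abstract}

\section{Online bin stretching and its finite games}

In online bin stretching \cite{AR}, items of positive real size arrive one at a time, and each must be assigned for good to one of $m\geq 2$ bins before the next one is seen. The input comes with the promise that it can be packed offline into $m$ bins of size $1$. The \textit{stretching factor} of a deterministic algorithm is the supremum, over all inputs, of the largest load that it creates. We write $v^*$, or $v^*(m)$, for the infimum of the stretching factors of all such algorithms. We will use the fact that $v^*\leq 3/2$ for every $m$ \cite{BSSV}.

For small $m$, many of the best bounds on $v^*$ come from min-max searches in finite games between an \textit{adversary} and an \textit{algorithm}. These games depend on an integer $g$, the \textit{granularity}. One of them gives a lower bound $\ell_g$ \cite{GBK,BS,LRCB}, and another gives an upper bound $u_g$ \cite{Liesk}. Lhomme, Catusse and Brauner \cite{LCB} showed that both sequences tend to $v^*$. Their main estimate is
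\begin{equation}\label{eq:old}
v^*\leq u_g\leq \frac{v^*g'+m\sqrt g+2}{g},\qquad\text{where } g'=g+m\sqrt g+1+\sqrt{g+m\sqrt g+1},
\end{equation}
and they derive a similar one for the lower bounds. The error allowed by \eqref{eq:old} exceeds $2m/\sqrt g$, so it guarantees an accuracy $\eps$ only when $g>4m^2/\eps^2$.

This leaves two questions. Must the granularity grow with the number of bins? And can the same accuracy be guaranteed with a much smaller game? Section~\ref{sec:uniform} shows that $g=\lceil 6/\eps^2\rceil$ is enough for all $m$ at once. Section~\ref{sec:fast} constructs a game whose size, for fixed $m$, is subexponential in $1/\eps$. Table~\ref{tab} compares the guarantees.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Result & Game & Number of positions\\
\hline
\cite{LCB} & usual games, $g=\Theta(m^2/\eps^2)$ & $\exp(O(m^{3/2}/\eps))$\\
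Theorem~\ref{thm:uniform} & usual games, $g=\lceil 6/\eps^2\rceil$ & $\exp(O(m^{1/2}/\eps))$\\
Theorem~\ref{thm:fast} & compressed game & $\exp\big(O(m\,\eps^{-1/2}\log^{7/2}(m/\eps))\big)$\\
\hline
\end{tabular}
\caption{Games that are guaranteed to determine $v^*$ within $\eps$.}
\label{tab}
\end{table}

Schemes that approximate an optimal competitive ratio were introduced in \cite{GMMW}, and were obtained for online makespan minimization, where the optimum is not known in advance, in \cite{CYZ,MW}. They use their own rounded games and do not bound $u_g-\ell_g$. For randomized bin stretching, the convergence of a lower bound method is proved in \cite{LCBrand}.

Our proofs borrow several ideas. Rounding the large items and treating the small ones as a fluid is classical \cite{HS}, and is also done in \cite{CYZ,MW}. Running a second strategy in the background, and putting small items into a bin that lags behind it, is the approach of \cite{LCB}. The compressed game relies on a streaming summary of the items. The standard summary for the makespan uses $O(\eps^{-1}\log\eps^{-1})$ words (see \cite{CV}), whereas ours uses $\widetilde O(m\eps^{-1/2})$ bits. Its organization in levels of doubling weight comes from quantile summaries \cite{MP}. Its analysis is in the spirit of work on dense subset sums \cite{GM}, although no result of that work is needed.

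\subsection{The game for lower bounds}\label{sec:lower}

From now on, sizes are multiplied by $g$, so that offline bins have size $g$. In the \textit{lower bound game}, the adversary sends items with sizes in $\{1,\dots,g\}$, and the algorithm assigns each one to a bin. The items sent must fit into $m$ bins of size $g$. When no further item is legal, the score is the largest load. The min-max value of this game is $g\ell_g$. Since only the adversary has been restricted, $\ell_g\leq v^*$.

\subsection{The game for upper bounds}\label{sec:upper}

We use the game of \cite{Liesk} as formulated in \cite{LCB}. An integer $c\geq0$, called a \textit{class}, stands for a size in $(c,c+1]$. Bin loads are also recorded as classes, initially $0$. In each round of the \textit{upper bound game}, the adversary announces a class $c$ and the algorithm chooses a bin. The adversary then adds either $c$ or $c+1$ to that bin; the second choice is an \textit{overflow}. Three rules apply:
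\begin{itemize}
\item the announced classes, seen as integer items, fit into $m$ bins of size $g-1$;
\item the recorded loads sum to at most $mg-1$;
\item an item of class $0$ always overflows.
\end{itemize}
When no further move is legal, the score is the largest recorded load plus one. The min-max value is $gu_g$. A strategy for the algorithm yields an online algorithm, so that $v^*\leq u_g$ \cite{Liesk,LCB}.

In both games, a position is given, up to the order of the bins, by two partitions of integers not exceeding $mg$: the loads and the nonzero items. An integer $n$ has $\exp(\Theta(\sqrt n))$ partitions. Hence there are $\exp(O(\sqrt{mg}))$ positions, and $\exp(\Theta(\sqrt g))$ when $m$ is fixed.

\section{Uniform convergence}\label{sec:uniform}

Our first result compares the two games directly, at the same granularity.

\begin{theorem}\label{thm:uniform}
For every number of bins $m$ and every granularity $g\geq2$,
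$$\ell_g\leq v^*\leq u_g<\ell_g+2\sqrt{\frac{\ell_g}{g}}\leq \ell_g+\sqrt{\frac6g}.$$
\end{theorem}

\textit{Idea of the proof}: We turn a strategy $A$ for the lower bound game into a strategy for the upper bound game. In \cite{LCB}, items are rounded up before being shown to $A$. This requires larger offline bins, and the error is bounded through the number of large items in the whole input. Here, large items are rounded down and small items are replaced by unit items. The input of $A$ then fits into the original offline bins, and the error in a bin is charged to the large items of that bin alone.

\medskip
\textbf{Definitions and notations:} The argument works from any position of the search, so we present it in that generality.
\begin{itemize}
\item A \textit{position} $P=(L,H)$ consists of loads $L\in\mathbb N^m$ and of a multiset $H$ of positive integers that fits into $m$ bins of size $g-1$, with $\sum H\leq\sum L\leq mg-1$. The value of the upper bound game started with loads $L$ and past classes $H$ is denoted by $g\,u(P)$.
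\item In the \textit{real game from $P$}, the bins start with loads $L$ and the adversary sends real items. These items and $H$ must fit together into $m$ bins of size $g$, and the total load must stay at most $mg$. The infimum, over online algorithms, of the worst-case largest load is denoted by $g\,v(P)$.
\item The \textit{lower bound game from $P$} is the same game with integer items. Its value is denoted by $g\,\ell(P)$.
\item In a round of the \textit{relaxed game from $P$}, the adversary announces an integer $c\geq0$, the algorithm chooses a bin, and the adversary adds to that bin a real amount $x>0$ with $c\leq x\leq c+1$. The announced integers and $H$ must fit together into $m$ bins of size $g$, and the total load must stay at most $mg$. An announcement is allowed only if the round can be completed.
\end{itemize}
At the empty position, $u(P)$, $v(P)$ and $\ell(P)$ are $u_g$, $v^*$ and $\ell_g$. Every play of the upper bound game is a play of the relaxed game. So is every play of the real game, by taking $c=\lfloor x\rfloor$.

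An integer packing of total size less than $mg$ always has room for a unit item. Therefore:
\begin{itemize}
\item[$(*)$] An integer sequence is legal in the lower bound game from $P$ as soon as the total load is at most $mg$ and its items of size at least $2$ fit, together with $H$, into $m$ bins of size $g$.
\end{itemize}
In particular, that game ends with total load $mg$, and $\ell(P)\geq1$.

\begin{lemma}\label{lem:sim}
Let $T\geq2$ be an integer, and let $A$ be a strategy that keeps all loads at most $T$ in the lower bound game from $P$. Then there is a strategy for the relaxed game from $P$ under which every load $b$ satisfies $\lfloor b\rfloor+1<T+2\sqrt T$ at all times.
\end{lemma}

\begin{proof}
Let $k=\lceil\sqrt T\,\rceil\geq2$. We run $A$ in the background. Let $a_1,\dots,a_m$ be its loads, and let $b_1,\dots,b_m$ be the loads in the relaxed game. Initially $a=b=L$. When $c$ is announced, we play as follows.
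\begin{itemize}
\item If $c\geq k$ (\textit{large item}), give $A$ an item of size $c$, and choose the bin that $A$ chooses.
\item If $c<k$ (\textit{small item}), give unit items to $A$ for as long as $a_j\leq b_j$ holds for all $j$. Then choose a bin $j$ with $b_j<a_j$.
\end{itemize}

We first check that the input of $A$ is legal, by showing that $\sum a\leq\lceil\sum b\rceil$ after each round. Let $B$ be the value of $\sum b$ before a round, and let $x$ be the amount added in that round. If the item is large, then by induction the new value of $\sum a$ is at most $\lceil B\rceil+c\leq\lceil B+x\rceil$. If it is small, a unit item is given only when $\sum a\leq\lfloor B\rfloor$, and after it $\sum a\leq\lfloor B\rfloor+1\leq\lceil B+x\rceil$. Thus the loop stops, the invariant holds, and $\sum a$ never exceeds $mg$. The items of size at least $2$ given to $A$ are among the announced integers, so $(*)$ applies. It follows that $a_j\leq T$ for all $j$.

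Now fix a bin $j$ and let $\delta_j=\lfloor b_j\rfloor+1-a_j$. Initially $\delta_j=1$, and unit items given to $A$ cannot increase it. A large item placed into bin $j$ increases $\delta_j$ by at most $1$, and increases $a_j$ by at least $k$. When bin $j$ is chosen for a small item, we have $b_j<a_j$, hence $\delta_j\leq0$ and $a_j\geq1$. Since $x\leq k$, we have $\delta_j\leq k$ after that round.

If bin $j$ has received a small item, it has received at most $\lfloor (T-1)/k\rfloor$ large items since the last one. If it has received none, then $\delta_j\leq1+\lfloor T/k\rfloor\leq 2+\lfloor (T-1)/k\rfloor$. In both cases,
$$\delta_j\leq k+\left\lfloor\frac{T-1}{k}\right\rfloor .$$
If $T\leq k^2-k$, the right-hand side is at most $2(k-1)<2\sqrt T$. Otherwise $k^2-k+1\leq T\leq k^2$, and it is at most $2k-1$, where $(2k-1)^2<4(k^2-k+1)\leq 4T$. Hence $\lfloor b_j\rfloor+1=a_j+\delta_j<T+2\sqrt T$.
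\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Apply Lemma~\ref{lem:sim} to an optimal strategy, with $T=g\,\ell(P)\geq2$. For every position $P$ we obtain
\begin{equation}\label{eq:pos}
\ell(P)\leq v(P)\qquad\text{and}\qquad\max\{u(P),v(P)\}<\ell(P)+2\sqrt{\ell(P)/g}.
\end{equation}
The theorem follows by taking the empty position and using $v^*\leq u_g$ and $\ell_g\leq v^*\leq3/2$.
\end{proof}

One granularity can thus serve for every number of bins.

\begin{corollary}
Let $0<\eps\leq1$ and $g=\lceil6/\eps^2\rceil$. Then $u_g-\eps<v^*<\ell_g+\eps$ for every $m$. In particular, $\sup_m\ell_g(m)$ and $\sup_m u_g(m)$ are both within $\eps$ of $\sup_m v^*(m)$. For a given $m$, an online algorithm with stretching factor at most $v^*+\eps$ can be computed in time $(m/\eps)^{O(1/\eps^2)}$.
\end{corollary}

\begin{proof}
Only the running time needs an argument. In the lower bound game, a position with a load above $3g/2$ may be counted as lost for the algorithm. Every other position is described by the number of items of each size and the number of bins of each load, which leaves $(mg)^{O(g)}$ possibilities. The multisets that fit into $1,2,\dots,m$ bins can be listed successively in time $(mg)^{O(g)}$. Backward induction then gives an optimal strategy, and Lemma~\ref{lem:sim} turns it into an online algorithm.
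\end{proof}

By \eqref{eq:pos}, the upper bound game overestimates a position of bounded value by $O(1/\sqrt g)$. This order cannot be improved, even with three bins.

\begin{proposition}\label{prop:tight}
Let $m\geq3$, $g\geq32$ and $r=\lfloor\sqrt{g/8}\rfloor$. Some position $P$ reachable in the upper bound game satisfies
$$u(P)\geq1+\frac{2r-3}{g}\qquad\text{and}\qquad v(P)\leq1+\frac{r+m-3}{g}.$$
Thus $u(P)-v(P)\geq(r-m)/g$, which is $\Omega(1/\sqrt g)$ for fixed $m$.
\end{proposition}

\begin{proof}
Let $y=\lfloor g/2\rfloor+1$, so that $g+1\leq2y\leq g+2$, and note that $r\geq2$. Take
$$H=\{y,\;y,\;g-2r,\;g-1,\dots,g-1\},\qquad L=(2y,\;0,\;g-2r,\;g-1,\dots,g-1),$$
each with $m$ entries. This position is reached by sending the classes of $H$ without overflow.

Let $\gamma=g-1-y\geq g/2-2\geq4r^2-2$. Write $\gamma$ as a sum of $r$ integers, each at least $4r-1$. In the upper bound game, the adversary announces each of these $r$ terms twice, and always overflows. The new classes fit next to the two items $y$ in bins of size $g-1$, and the total load reaches $mg-m+1$, so this is legal. If all these items go into bin~2, its load is $2\gamma+2r\geq g+2r-4$. Otherwise another bin reaches at least $(g-2r)+4r$. In both cases the score is at least $g+2r-3$.

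In the real game, no two items of $H$ can share an offline bin. New items larger than $2r$ therefore fit only next to the two items $y$, and their total size is less than $g$. Let the algorithm put an item into bin~3 if its size is at most $2r$ and the load of that bin stays at most $g+r$, and into bin~2 otherwise. If bin~2 receives no item of size at most $2r$, its load stays below $g$. If it receives one, then bin~3 has load above $g-r$, so the load of bin~2 never exceeds
$$mg-(g+1)-(g-r)-(m-3)(g-1)=g+r+m-4.$$
All other loads are at most $g+r$.
\end{proof}

\textbf{Remark:} Proposition~\ref{prop:tight} does not concern the empty position, so it does not exclude that $u_g$ tends to $v^*$ faster than $1/\sqrt g$. It shows that no argument valid from every position can prove this. To obtain a better guarantee, we now change the game.

\section{Faster convergence}\label{sec:fast}

For fixed $m$, there are only polynomially many load vectors in $g$. The games of Section~1 are large because they remember the multiset of past items. We show that most of this information can be discarded.

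\begin{theorem}\label{thm:fast}
For every $m\geq2$ and $0<\eps\leq1$, there is a finite game that can be constructed and solved in time
$$\exp\Big(O\big(m\,\eps^{-1/2}\log^{7/2}(m/\eps)\big)\Big),$$
and whose solution provides a number $\alpha$, an adversary strategy proving that $v^*\geq\alpha$, and an online algorithm with stretching factor at most $\alpha+\eps$.
\end{theorem}

For fixed $m$ and a budget of $N$ positions, the guaranteed error is thus $O((\log\log N)^7/\log^2N)$. Both \eqref{eq:old} and Theorem~\ref{thm:uniform} give $O(1/\log N)$.

\medskip
\textit{Idea of the proof}: We play the lower bound game with exact loads, but keep only a summary of the past items. Whenever the summary contains many sizes of the same order and the same multiplicity, close sizes are replaced by their mean. An offline bin with few items is barely affected. A bin with many items may accumulate a large error, but it also has room for many items whose sizes were left unchanged. Exchanging such items between bins repairs the error.

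\medskip
\textbf{Definitions and notations:} Fix a power of two $K=2^\kappa\geq4$.
\begin{itemize}
\item A \textit{packing} of a multiset is an assignment of its items to the $m$ bins, with no capacity constraint. For multisets $X$ and $Y$, let $d(X,Y)$ be the least $D$ such that, for every packing of either multiset, there is a packing of the other whose load differs by at most $D$ in every bin. This is a Hausdorff distance between sets of load vectors, so it satisfies the triangle inequality. Adding the same items to $X$ and $Y$ does not increase it. If $X$ fits into $m$ bins of size $C$, then $Y$ fits into $m$ bins of size $C+d(X,Y)$.
\item A \textit{block} is a pair of integers $(i,s)$ with $i\geq0$ and $s\geq 2^i$. It represents $2^i$ items of size $s/2^i$. Its \textit{scale} is the integer $e$ with $2^e\leq s/2^i<2^{e+1}$, and its \textit{type} is $(i,e)$. We apply $d$ to multisets of blocks through the items that they represent.
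\item A \textit{compaction} takes $4K$ blocks of the same type and sorts them by $s$. It pairs the first with the second, the third with the fourth, and so on. Among these $2K$ pairs it selects the $K$ with the smallest differences, and replaces each selected pair $(i,s),(i,s')$ by the block $(i+1,s+s')$. In other words, the two sizes are replaced by their mean. The scale does not change.
\item The \textit{summary} $\widehat I$ of a sequence $I$ of positive integers is a multiset of blocks, initially empty. For each new item $y$, we add the block $(0,y)$ and then perform compactions until every type has fewer than $4K$ blocks. All choices follow a fixed rule, so the new summary depends only on the old summary and on $y$.
\end{itemize}

The main point is that the error caused by a compaction does not depend on the number of items involved.

\begin{lemma}\label{lem:compaction}
Let $X$ consist of $4K$ blocks of type $(i,e)$, let $Y$ be the result of their compaction, and let $\sigma=2^e$. Then
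$$d(X,Y)\leq\frac{20\,m\kappa\sigma}{K}.$$
\end{lemma}

\begin{proof}
Let $\mu=2^i$, and let $\eta$ be the largest difference between the two item sizes of a selected pair. If $\eta=0$ the items do not change, so assume $\eta>0$.

In each of the $K$ pairs that are not selected, the two item sizes differ by at least $\eta$. Call the smaller one a \textit{reserve size}, and call the $\mu$ items of its block \textit{reserve items}. Since the pairs were formed in sorted order, the $K$ reserve sizes are at distance at least $\eta$ from one another, and $K\eta<\sigma$.

We regard $X$ and $Y$ as the same $4K\mu$ items with two different size functions. We use only the following facts, which are symmetric in $X$ and $Y$:
\begin{enumerate}
\item all sizes lie in $[\sigma,2\sigma)$, and the total size is the same in $X$ and $Y$;
\item each size changes by at most $\eta/2$, at most $K\mu$ sizes increase, and at most $K\mu$ decrease;
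\item the reserve items have the same sizes in $X$ and $Y$.
\end{enumerate}
Define
$$p=\frac{5\kappa\sigma}{K\eta},\qquad t=4p,\qquad E=\frac{t\eta}{2}=\frac{10\kappa\sigma}{K}.$$
By symmetry, it suffices to take a packing of $X$, with loads $S_1,\dots,S_m$, and to find a packing of $Y$ whose loads are within $2mE$ of these.

If $K\mu<2mt$, we keep the same assignment: each load changes by at most $K\mu\eta/2<2mE$. Assume from now on that $K\mu\geq2mt$. Call a bin \textbf{light} if it contains at most $t$ items, and \textbf{heavy} otherwise. Light bins keep their items, so their loads change by at most $E$. If there is no heavy bin, we are done. Otherwise, number the heavy bins $1,\dots,q$. They satisfy $S_j>t\sigma$, and we will redistribute their items.

\smallskip
\textbf{Finding two items with a suitable difference.} Let $W=\{\sigma,\sigma/2,\sigma/4,\dots,4\sigma/K\}$, a set of $\kappa-1$ numbers. Suppose that at most $mt$ reserve items have been declared unavailable. We claim that, for each $w\in W$, there are two available reserve items whose difference in size lies in
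\begin{equation}\label{eq:couple}
\left[\frac{K\eta}{4\sigma}\,w,\;w\right).
\end{equation}
Indeed, $mt\leq K\mu/2$, so at least $K/2$ reserve sizes still have an available item. Cut $[\sigma,2\sigma)$ into $\sigma/w$ half-open intervals of length $w$. One of them contains $n\geq Kw/(2\sigma)\geq2$ of these sizes. The smallest and the largest of them differ by less than $w$, and by at least $(n-1)\eta\geq n\eta/2\geq K\eta w/(4\sigma)$. This proves the claim. We call two such items a \textit{$w$-couple}.

\smallskip
\textbf{Building kits.} A \textit{kit} is a family of disjoint couples that contains, for each $w\in W$, a separate group of $w$-couples whose differences sum to at least $w$. We build a group by adding $w$-couples until this sum reaches $w$. By \eqref{eq:couple} and $K\eta<\sigma$, this takes at most
$$\left\lceil\frac{4\sigma}{K\eta}\right\rceil\leq\frac{5\sigma}{K\eta}$$
couples. A kit built in this way has at most $p$ couples.

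We build $q-1$ disjoint kits, declaring unavailable the items of the light bins and the items already used. At most $(m-q)t+2p(q-1)\leq mt$ items are ever unavailable, so the claim supplies every couple that we need. The items of the heavy bins that belong to no kit are called \textit{free}.

\smallskip
\textbf{Repacking the heavy bins.} All sizes are now those of $Y$. Empty the heavy bins. For each couple of kit $j$, put the smaller item into bin $j$ and the larger one into bin $j+1$. To \textit{swap} a couple is to exchange its two items. A heavy bin holds at most $2p$ kit items, whichever couples have been swapped. As long as it holds no free item, its load is therefore at most $4p\sigma=t\sigma<S_j$.

The \textit{deficit} of bin $j$ is $S_j$ minus its current load. We treat $j=1,\dots,q-1$ in this order, in two steps.
\begin{itemize}
\item While the deficit of bin $j$ is at least $2\sigma$, add an unplaced free item to it. If none is left, stop the whole procedure. Otherwise the deficit ends in $[0,2\sigma)$.
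\item Consider each $w\in W$ in decreasing order. While the deficit of bin $j$ is at least $w$, swap a couple of the $w$-group of kit $j$ that has not been swapped yet.
\end{itemize}
When we start on a value $w$, the deficit lies in $[0,2w)$. Each swap lowers it by less than $w$, so it stays nonnegative. The differences in the group sum to at least $w$, so the group suffices to bring the deficit into $[0,w)$, as required for the next value. In the end the deficit of bin $j$ lies in $[0,4\sigma/K)\subseteq[0,E]$, and this bin is not modified again.

If the procedure stops for lack of free items, then every item is placed and every heavy bin has a nonnegative deficit. Since $X$ and $Y$ have the same total size, these deficits sum to the total change in the loads of the light bins, which is at most $mE$.

If it does not stop in this way, put all remaining free items into bin $q$. Every other bin $j$ is within $E$ of $S_j$. The total sizes being equal, bin $q$ is within $(m-1)E$ of $S_q$.

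In all cases, $d(X,Y)\leq2mE=20m\kappa\sigma/K$.
\end{proof}

Compactions can be frequent only at small scales, where they are cheap. Summing their errors gains a second factor $K$. From now on, let
$$\lambda=\frac{20\,m^2\kappa}{K^2}.$$

\begin{lemma}\label{lem:summary}
Every sequence $I$ of items from $\{1,\dots,g\}$ with total size at most $mg$ satisfies $d(I,\widehat I)\leq\lambda g$. These sequences have at most $(mg+1)^{4K(1+\log_2(mg))^2}$ different summaries.
\end{lemma}

\begin{proof}
Let $n_e$ be the number of items of $I$ in $[2^e,2^{e+1})$. Each of them adds one block of scale $e$. A compaction at scale $e$ lowers the number of such blocks by $K$, and does not affect the other scales. Hence there are at most $n_e/K$ compactions at scale $e$. By Lemma~\ref{lem:compaction} and the properties of $d$,
$$d(I,\widehat I)\leq\sum_e\frac{n_e}{K}\cdot\frac{20\,m\kappa\,2^e}{K}\leq\frac{20\,m\kappa}{K^2}\cdot mg=\lambda g.$$
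Compactions preserve the total size, so a block $(i,s)$ of scale $e$ satisfies $1\leq 2^i,2^e\leq s\leq mg$. There are thus at most $(1+\log_2(mg))^2$ types. For each type, the summary is described by a list of fewer than $4K$ integers from $\{1,\dots,mg\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $g=\lceil32/\eps^2\rceil$, and let $K\geq4$ be the least power of two for which $\lambda\leq\eps/6$. Then $K=O\big(m\,\eps^{-1/2}\log^{1/2}(m/\eps)\big)$.

A position of the \textit{compressed game} consists of the $m$ loads and of the summary of the items sent so far. The adversary may send $y\in\{1,\dots,g\}$ if the total load stays at most $mg$ and the items represented by the updated summary fit into $m$ bins of size $(1+\lambda)g$. The algorithm then adds $y$ to the load of a bin of its choice. When no further item is legal, the score is the largest load. Let $g\omega$ be the min-max value, and define $\alpha=\omega/(1+2\lambda)$.

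\smallskip
\textbf{Lower bound.} By Lemma~\ref{lem:summary}, every sequence that is legal in the compressed game fits into $m$ bins of size $(1+2\lambda)g$. Take an optimal adversary strategy and divide its items by $(1+2\lambda)g$. It then produces valid bin stretching inputs, and forces every online algorithm to create a load of at least $\alpha$. Thus $\alpha\leq v^*\leq3/2$, and
$$\omega=\alpha+2\lambda\alpha\leq\alpha+3\lambda\leq\alpha+\eps/2\leq2.$$

\textbf{Upper bound.} By Lemma~\ref{lem:summary} again, applied to each prefix, every sequence that is legal in the lower bound game is legal in the compressed game. An optimal algorithm strategy for the compressed game is therefore a strategy for the lower bound game that keeps all loads at most $T=g\omega$. Here $T$ is an integer, and $T\geq g\ell_g\geq2$. Lemma~\ref{lem:sim} turns this strategy into an online algorithm for real items, with stretching factor at most
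$$\omega+2\sqrt{\omega/g}\leq\alpha+\eps/2+2\sqrt{2/g}\leq\alpha+\eps .$$

\textbf{Running time.} By Lemma~\ref{lem:summary}, the number of positions is at most
$$(mg+1)^{m+4K(1+\log_2(mg))^2}=\exp\Big(O\big(m\,\eps^{-1/2}\log^{7/2}(m/\eps)\big)\Big).$$
Each position has at most $g$ adversary moves, and each move has $m$ answers. To test a move, multiply the represented sizes by the largest $2^i$ occurring in the summary. This gives at most $mg$ integer items of total size at most $(mg)^2$, so dynamic programming over load vectors decides whether they fit in time $(mg)^{O(m)}$. The total load increases in every round, so backward induction solves the game within the stated time.
\end{proof}

The compressed game admits every integer sequence that fits into the offline bins, and only sequences that nearly fit. For fixed $m$, no game with these two properties can be much smaller.

\begin{proposition}\label{prop:states}
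Let $m\geq2$, $0<\eps\leq1/4$, $g\geq1/\eps$ and $n=\lfloor1/(2\sqrt\eps)\rfloor$. Consider a deterministic automaton that reads items from $\{1,\dots,g\}$. Suppose that it accepts every sequence that fits into $m$ bins of size $g$, and rejects every sequence that does not fit into $m$ bins of size $(1+\eps)g$. Then it has at least $2^n/(2n^2)$ accepting states.
\end{proposition}

\begin{proof}
Let $h=\lfloor\eps g\rfloor+1$. Then $\eps g<h\leq2\eps g$, and so $2n^2h\leq g$. With each set $B\subseteq\{n,\dots,2n-1\}$ associate the increasing sequence of items $bh$, $b\in B$. The sum of $B$ is less than $2n^2$, so this sequence is accepted. At least $2^n/(2n^2)$ of these sets have a common sum $S$. We show that they lead to different states.

Let $B\neq B'$ be two of them, and pick $b\in B\setminus B'$. Append to both sequences the $m$ items
$$g-bh,\quad g-(S-b)h,\quad g,\;\dots,\;g.$$
The first sequence then fills $m$ bins of size $g$ exactly. Consider a packing of the second one. If two appended items share a bin, its load is at least $2g-Sh\geq g+h$. Otherwise, all loads are congruent to $g$ modulo $h$, and they sum to $mg$. No subset of $B'$ sums to $b$, because $b\notin B'$ and any two elements of $B'$ sum to more than $b$. The bin containing $g-bh$ thus has a load different from $g$, and some load is again at least $g+h$. Since $g+h>(1+\eps)g$, the second sequence is rejected, while the first is accepted.
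\end{proof}

\textbf{Remark:} A game on integer items whose positions determine the legal moves gives such an automaton: let the algorithm always choose bin~1, and add one rejecting state. Any such game that tests offline feasibility within $\eps$ hence has $\exp(\Omega(\eps^{-1/2}))$ positions as $\eps\to0$. This is a limit on that family of methods, and not on every possible way of computing $v^*$.

\section{Conclusion}

The usual lower and upper bound games approach the optimal stretching factor at a speed that does not depend on the number of bins. For a fixed number of bins, replacing the list of past items by a summary lowers the exponent of the search from $1/\eps$ to about $1/\sqrt\eps$. These are worst-case guarantees, and at the granularities within reach of current searches they give no new numerical bound on $v^*$. It remains open whether $u_g-\ell_g$ decreases faster than $1/\sqrt g$; by Proposition~\ref{prop:tight}, a proof could not apply to all positions of the game.

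\begin{thebibliography}{99}

\bibitem{AR} Y.~Azar and O.~Regev. On-line bin-stretching. \textit{Theoretical Computer Science}, 268(1):17--41, 2001.

\bibitem{BSSV} M.~B\"ohm, J.~Sgall, R.~van Stee and P.~Vesel\'y. A two-phase algorithm for bin stretching with stretching factor 1.5. \textit{Journal of Combinatorial Optimization}, 34:810--828, 2017.

\bibitem{BS} M.~B\"ohm and B.~Simon. Discovering and certifying lower bounds for the online bin stretching problem. arXiv:2001.01125.

\bibitem{CYZ} L.~Chen, D.~Ye and G.~Zhang. Approximating the optimal competitive ratio for an ancient online scheduling problem. arXiv:1302.3946, 2013.

\bibitem{CV} G.~Cormode and P.~Vesel\'y. Streaming algorithms for bin packing and vector scheduling. arXiv:1905.04897, 2019.

\bibitem{GBK} M.~Gabay, N.~Brauner and V.~Kotov. Improved lower bounds for the online bin stretching problem. \textit{4OR}, 15(2):183--199, 2017.

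\bibitem{GM} Z.~Galil and O.~Margalit. An almost linear-time algorithm for the dense subset-sum problem. \textit{SIAM Journal on Computing}, 20(6):1157--1189, 1991.

\bibitem{GMMW} E.~G\"unther, O.~Maurer, N.~Megow and A.~Wiese. A new approach to online scheduling: approximating the optimal competitive ratio. In \textit{Proceedings of SODA}, 2013. arXiv:1204.0897.

\bibitem{HS} D.~S.~Hochbaum and D.~B.~Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. \textit{Journal of the ACM}, 34(1):144--162, 1987.

\bibitem{LCBrand} A.~Lhomme, N.~Catusse and N.~Brauner. Computational bounds on randomized algorithms for online bin stretching. arXiv:2405.19071, 2024.

\bibitem{LCB} A.~Lhomme, N.~Catusse and N.~Brauner. On the convergence of computational methods for the online bin stretching problem. arXiv:2506.17271, 2025.

\bibitem{LRCB} A.~Lhomme, O.~Romane, N.~Catusse and N.~Brauner. Online bin stretching lower bounds: improved search of computational proofs. arXiv:2207.04931, 2022.

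\bibitem{Liesk} M.~Lieskovsk\'y. Better algorithms for online bin stretching via computer search. arXiv:2201.12393, 2022.

\bibitem{MW} N.~Megow and A.~Wiese. Competitive-ratio approximation schemes for minimizing the makespan in the online-list model. arXiv:1303.1912, 2013.

\bibitem{MP} J.~I.~Munro and M.~S.~Paterson. Selection and sorting with limited storage. \textit{Theoretical Computer Science}, 12(3):315--323, 1980.

\end{thebibliography}

\end{document}
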